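\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F_{\mu,L}}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\WW}{\mathcal W}
\newcommand{\lb}{\bar\lambda}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stochastic Inertial Gradient Dynamics under Persistent Noise:\\ A Sharp Threshold for Metastability and a Barrier to Acceleration in Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

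\begin{abstract}
On a strongly convex problem, an inertial dynamic with noisy gradients reaches a neighborhood of the minimizer at an accelerated rate. We ask whether its law then settles at an accelerated rate too, as it does for quadratic objectives. The answer is negative, and we locate the exact threshold. Consider the stochastic differential equation with viscous damping $\gamma$ and implicit Hessian-driven damping $\beta$, on $\mu$-strongly convex functions with $L$-Lipschitz gradient. If $(\gamma+\beta\mu)(\gamma+\beta L)>(\sqrt L-\sqrt\mu)^2$, the law converges at a dimension-free rate for every additive noise. Under the opposite strict inequality, there are smooth objectives on $\R^d$ and a nondegenerate Gaussian noise for which two solutions stay in separated sets for a time $e^{cd}$, although the noiseless dynamic converges globally. The same alternative holds for every linear time-invariant first-order method, and the threshold is the classical circle criterion. Hence every such algorithm that beats gradient descent by more than a constant factor is metastable. For Nesterov's method with its standard tuning, the transition occurs at condition number $6+4\sqrt2$. For large condition numbers, Nesterov's method is metastable even under isotropic noise.
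\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We are concerned with the problem
\begin{equation}\tag{P}
\min_{x\in\mathbb H}f(x),
\end{equation}
where $\mathbb H$ is a real separable Hilbert space, most often $\R^d$. We fix $0<\mu<L$, write $\kappa=L/\mu$, and assume that $f$ belongs to the class $\FF$ of $\mu$-strongly convex functions with $L$-Lipschitz continuous gradient. The gradient is observed with an additive noise that does not vanish in time.

\paragraph{First-order in time systems.}
Two solutions of $dX=-\nabla f(X)dt+\sigma dW$ driven by the same Brownian motion approach each other at the rate $e^{-\mu t}$. The law of $X(t)$ therefore converges at this rate, whatever the dimension and the constant operator $\sigma$. Likewise, stochastic gradient descent with stepsize $1/L$ forgets its initialization on a scale of $\kappa$ iterations \cite{DDB}. For these systems, minimizing and reaching statistical equilibrium take the same time.

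\paragraph{Second-order in time systems with geometric damping.}
Maulen-Soto, Fadili, Attouch and Ochs \cite{MFAO} study the following stochastic version of the inertial system of \cite{ALP,MJ}:
\begin{equation}\label{sde}\tag{S-ISIHD}
\begin{cases}
dX(t)=V(t)\,dt,\\
dV(t)=-\gamma(t)V(t)\,dt-\nabla f\big(X(t)+\beta(t)V(t)\big)\,dt+\sigma\,dW(t).
\end{cases}
\end{equation}
Here $\gamma\ge0$ is the viscous damping and $\beta\geq0$ is the implicit Hessian-driven damping. Its best-known discrete relative is Nesterov's method \cite{Nes} with noisy gradients,
\begin{equation}\label{nag}\tag{S-NAG}
y_t=x_t+b(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\tfrac1L\big(\nabla f(y_t)-\sigma G_t\big),\qquad b=\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
where the $G_t$ are independent standard Gaussian vectors.

\subsection{Motivations}
The convergence theorems of \cite{MFAO} require a square-integrable diffusion term. An algorithm run with a fixed stepsize and a fixed batch size has a persistent noise instead. Part of the analysis still applies. For $\gamma=2\sqrt\mu$ and $0\le\beta\le1/(2\sqrt\mu)$, the Lyapunov inequality used in the strongly convex case of \cite{MFAO} gives
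\[
\E\big[f(X(t))-\min f\big]=\OO\big(e^{-\sqrt\mu\,t/2}+\|\sigma\|_{\rm HS}^2\big).
\]
So the process enters the region dominated by the noise at an accelerated rate.

This says nothing about what happens inside that region. Averaging the iterates, attaching error bars to them, or speaking of \emph{the} plateau of the objective all presuppose that the law settles. Can, G\"urb\"uzbalaban and Zhu \cite{CGZ} ask whether momentum makes it settle faster than for stochastic gradient descent. Two facts suggest that it does. It is true for quadratic $f$ \cite{CGZ}. It is also true for all $f\in\FF$ when $\beta=0$ and $\sigma$ is a multiple of the identity. In that case \eqref{sde} is the kinetic Langevin diffusion, which relaxes at a dimension-free rate of order $\sqrt\mu$ when $\gamma$ is of order $\sqrt\mu$ \cite{CLW,Lu}.

\subsection{Objectives and Contributions}
We determine when an inertial dynamic forgets its initial condition in a time that is independent of the dimension, uniformly over $\FF$ and over additive noises. Where this fails, we show that the time can be exponential in the dimension. We then call the dynamic \emph{metastable} (Definition~\ref{def}). Our results are the following.
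\begin{itemize}
\item A linear time-invariant first-order method converges in law at a dimension-free rate if an explicit transfer function $T$ satisfies $\|T\|_\infty<1$. It is metastable if $\|T\|_\infty>1$ (Theorem~\ref{main}). The first statement is the classical circle criterion. The second is our main result.
\item For \eqref{sde}, including time-dependent dampings that converge, the threshold is $(\gamma+\beta\mu)(\gamma+\beta L)=(\sqrt L-\sqrt\mu)^2$ (Corollary~\ref{corsde}). For \eqref{nag} it is $\kappa=6+4\sqrt2$ (Corollary~\ref{cornag}).
\item No choice of coefficients or of memory length avoids the problem. A method that halves the error on a quadratic of curvature $\mu$ in fewer than $(\kappa-1)/4$ iterations is metastable (Corollary~\ref{nogo}). In infinite dimension its law can forget the initial condition arbitrarily slowly (Corollary~\ref{hilbert}).
\item Hessian-driven damping can cause metastability even under isotropic noise. This covers \eqref{nag} for large $\kappa$, and \eqref{sde} with $\gamma(t)=\alpha/t$, small $\beta>0$ and $\kappa\ge10$ (Theorem~\ref{iso} and Corollary~\ref{coriso}).
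\end{itemize}
These are worst-case statements, and the constants in the exponents are small. The covariance in Theorem~\ref{main} is chosen by us and is far from isotropic. We do not decide the case $\|T\|_\infty=1$, and we do not find the exact threshold for isotropic noise.

\subsection{Relation to prior work}
\paragraph{Convergence in law of momentum methods.}
For non-quadratic objectives, \cite{CGZ} proves accelerated convergence to a Wasserstein ball around the invariant law, provided that the noise is small. Our lower bounds are at the scale of the noise, so there is no conflict. Contraction under a common noise is studied in \cite{Wu,LZW} for momentum methods. Monmarch\'e \cite{Mon} studies it for kinetic diffusions, with sharp conditions on the friction. Attia and Koren \cite{AK} show that Nesterov's method can amplify perturbations exponentially. A failure of contraction does not by itself imply slow mixing, as the kinetic Langevin diffusion shows.

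\paragraph{Non-acceleration of heavy-ball schemes.}
The closest negative results are those of Bou-Rabee \cite{BR} and Sharma \cite{Sh} on samplers with a heavy-ball structure. They build on the cycles of the noiseless heavy-ball method \cite{GTD}, which \cite{BR} turns into metastable states. That mechanism is not available for \eqref{sde} or \eqref{nag}, whose noiseless versions converge globally on $\FF$. Our metastable states are sustained by the noise itself.

\paragraph{Tools.}
We represent algorithms as feedback systems, following \cite{LRP}. The circle criterion is classical \cite{Za}, and small-gain conditions are known to be necessary against arbitrary time-varying perturbations \cite{Sha}. Here the perturbation must be the gradient of one fixed convex function. Analytic function theory was used to bound the speed of optimization algorithms in \cite{UPS}. Trapping a large system through an empirical average is an idea from mean-field phase transitions \cite{Da}. Section~\ref{seciso} also uses the classical $1{:}2$ resonance of Hamiltonian mechanics.

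\section{Notation and Preliminaries}
We write $\WW_1,\WW_2$ for the Wasserstein distances. The letters $c$ and $K$ denote positive constants that do not depend on the dimension and may change from line to line. Each dynamic below has a state $S(t)$, and evaluates the gradient at a point $Y(t)$ that is linear in the state. Time starts at $t_0$ and is continuous or discrete. All drifts are globally Lipschitz, so solutions exist and are pathwise unique.

We identify $\R^{kn}$ with the $k\times n$ matrices. A point $y$ has rows $y_1,\dots,y_k\in\R^n$ and columns $y^{(1)},\dots,y^{(n)}\in\R^k$.

\begin{definition}\label{def}
Let $\sigma_0$ be a diagonal $k\times k$ matrix with positive diagonal. For $d=kn$, let $\sigma$ act on each column by $\sigma_0$. A dynamic is \emph{metastable with noise $\sigma_0$} if there are $c,K>0$ such that, for every large $n$, one can find
\begin{itemize}[nosep]
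\item a $C^\infty$ function $f\in\FF$ on $\R^d$, minimized at $0$,
\item two sets $D_0,D_1\subset\R^d$ at distance at least $c\sqrt d$ from each other,
\item two solutions $S^0,S^1$ with $\E\|S^j(t_0)\|^2\le Kd$,
\end{itemize}
for which
\[
\PP\big(Y^j(t)\in D_j\ \text{ for all }t\in[t_0,t_0+e^{cd}]\big)\ge1-e^{-cd},\qquad j=0,1.
\]
The dynamic is \emph{metastable} if this holds for some $k$ and $\sigma_0$.
\end{definition}

\begin{remark}\label{rem}
At every time up to $t_0+e^{cd}$, the laws of $Y^0(t)$ and $Y^1(t)$ are then at total variation distance at least $1-2e^{-cd}$. For large $d$, they also satisfy
\begin{equation}\label{w1}
\WW_1\big(\Law Y^0(t),\Law Y^1(t)\big)\ge\tfrac c2\sqrt d.
\end{equation}
In particular they cannot both be close to the same invariant law. By Markov's inequality, the initial states can be taken deterministic, at the cost of halving $c$ and doubling $K$.

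The size of the noise is irrelevant. Replacing $(f,\sigma,S)$ by $(a^2f(\cdot/a),a\sigma,aS)$ with $a>0$ preserves both $\FF$ and the dynamic. The separation in \eqref{w1} is always of order $\|\sigma\|_{\rm HS}$.
\end{remark}

\section{General $\gamma$, $\beta$ and $\sigma$}

\subsection{Reformulation of (S-ISIHD)}
A \emph{linear method} is given by matrices $A\in\R^{N\times N}$, $B\in\R^{N\times1}$ and $C\in\R^{1\times N}$. Its state is $S\in\mathbb H^N$, its query point is $Y=CS$, and it evolves by one of the equations
\begin{equation}\label{lm}\tag{LM}
dS=\big(AS-B\nabla f(Y)\big)dt+B\sigma\,dW,\qquad\qquad S_{t+1}=AS_t-B\nabla f(Y_t)+B\sigma G_t .
\end{equation}
With constant dampings, \eqref{sde} is the case
\[
S=(X,V),\qquad A=\begin{pmatrix}0&1\\0&-\gamma\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&\beta\end{pmatrix}.
\]
The discrete form contains gradient descent, the heavy-ball method, \eqref{nag}, and every explicit linear multistep scheme with constant coefficients. Set
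\[
\lb=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad A_\lambda=A-\lambda BC,\qquad T(z)=rC(zI-A_{\lb})^{-1}B .
\]
A matrix is \emph{stable} if its eigenvalues lie in the open left half-plane (continuous time) or in the open unit disc (discrete time). We assume only that the method is stable on the quadratic of curvature $\lb$:
\begin{equation}\label{hs}\tag{$\mathrm H_s$}
A_{\lb}\ \text{is stable}.
\end{equation}
Let $\partial$ be the imaginary axis or the unit circle, respectively. For a function $F$ on $\partial$, put
\[
\|F\|_\infty=\sup_{\partial}|F|,\qquad \|F\|_2^2=\frac1{2\pi}\int_\partial|F(z)|^2\,|dz|.
\]
Recall that $\|F\|_2^2$ is the stationary variance of the output of a stable linear system with transfer function $F$, driven by a standard white noise.

Let $\chi_\lambda(z)=\det(zI-A_\lambda)$. Since $BC$ has rank at most one, $\chi_L=\chi_{\lb}(1+T)$ and $\chi_\mu=\chi_{\lb}(1-T)$. Consequently,
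\begin{equation}\label{test}
|\chi_{\lb}|^2\,(1-|T|^2)=\operatorname{Re}\big(\chi_\mu\overline{\chi_L}\big)\quad\text{on }\partial .
\end{equation}

\subsection{Dimension-free convergence or metastability}
\begin{theorem}\label{main}
Consider a linear method satisfying \eqref{hs}, started at $t_0=0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\|T\|_\infty<1$. There are $K,\nu>0$, depending only on $A,B,C,\mu,L$, with the following property. For every $\mathbb H$, every $f\in\FF$ and every Hilbert--Schmidt operator $\sigma$, two solutions driven by the same noise satisfy
\begin{equation}\label{sync}
\|S(t)-S'(t)\|\le Ke^{-\nu(t-t_0)}\|S(t_0)-S'(t_0)\|.
\end{equation}
There is a unique invariant law $\pi$ with finite second moment, and $\WW_2(\Law S(t),\pi)\le Ke^{-\nu t}\,\WW_2(\Law S(0),\pi)$.
\item If $\|T\|_\infty>1$, the method is metastable.
\end{enumerate}
\end{theorem}

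\begin{remark}
The idea of (ii) is to pass the noise through a chain of weakly coupled coordinates. The chain selects the frequencies where $|T|>1$. Its last coordinate then responds with a displacement $q$ such that $r\|q\|$ exceeds the force that drives it. This leaves enough room within $\FF$ to switch the last coupling off when $q$ is small. Both the coupled state and the uncoupled state are then self-sustaining.
\end{remark}

\begin{proof}
(i) The map $\nabla f-\lb I$ is $r$-Lipschitz. We can thus write $\nabla f(Y)-\nabla f(Y')=H(t)(Y-Y')$ for a measurable family of operators with $\|H(t)-\lb I\|\le r$. The noise cancels in $S-S'$, and Lemma~\ref{circle} gives \eqref{sync}. For large $t$, the transition operator is therefore a strict contraction for $\WW_2$ on the laws with finite second moment. The remaining claims follow from the Banach fixed point theorem.

\medskip\noindent
(ii) \emph{Step 1: two linear systems.} Since $|T|>1$ on an open arc of $\partial$, the finite numbers $\|T^m\|_2$ tend to infinity with $m$. We can therefore fix $m\ge1$ and $M\in\,]0,1[$ such that
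\begin{equation}\label{gain}
\|T^m\|_2<M\|T^{m+1}\|_2 .
\end{equation}
Let $k=m+1$. Let $J^1$ be the adjacency matrix of the path with vertices $1,\dots,k$. Let $J^0$ be the same matrix with the edge $\{m,m+1\}$ removed. Both have norm at most $2$. For $\varepsilon>0$ and $\rho\ge0$, put
\[
H^j=\lb I+r\varepsilon J^j,\qquad \sigma_0=\diag(r,\rho,\dots,\rho).
\]
We call \emph{system $j$} the method \eqref{lm} on $\R^k$ with objective $\frac12\langle H^jy,y\rangle$ and noise $\sigma_0$. For small $\varepsilon$, the eigenvalues of $H^j$ are close to $\lb$, so both systems are stable by \eqref{hs}. Each has a centered Gaussian stationary solution, whose covariance is continuous in $\rho$. We follow the two linear forms
\[
p=\varepsilon y_m,\qquad q=y_{m+1}.
\]

Take first $\rho=0$. In system $0$, the last coordinate is decoupled and receives no noise, so $q=0$. In system $1$, the transfer function from the only active noise to $Y$ is
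\[
(I+\varepsilon TJ^1)^{-1}e_1T=\sum_{l\ge0}(-\varepsilon)^lT^{l+1}(J^1)^le_1 .
\]
The entry $i$ of $(J^1)^le_1$ vanishes for $l<i-1$ and equals $1$ for $l=i-1$. The transfer function to $Y_i$ is thus $(-\varepsilon)^{i-1}T^i+\OO(\varepsilon^i|T|)$, uniformly on $\partial$. Let $s_{pp},s_{qq},s_{pq}$ be the stationary expectations of $p^2,q^2,pq$ in system $1$ with $\rho=0$. We obtain
\[
s_{pp}=\varepsilon^{2m}\big(\|T^m\|_2^2+\OO(\varepsilon)\big),\qquad s_{qq}=\varepsilon^{2m}\big(\|T^{m+1}\|_2^2+\OO(\varepsilon)\big).
\]
By \eqref{gain}, we can fix $\varepsilon$ so small that
\begin{equation}\label{room}
\varepsilon\le M,\qquad M+2\varepsilon\le1,\qquad (M^2-2\varepsilon^2)s_{qq}-s_{pp}>0 .
\end{equation}

\smallskip\noindent
\emph{Step 2: one objective that contains both systems.} On $\R^{kn}$, the same formulas define vectors $p=\varepsilon y_m$ and $q=y_{m+1}$ in $\R^n$. For $0<\eta<s_{qq}/2$, consider the disjoint open sets
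\begin{align*}
E_0(\eta)&=\big\{y:\ \|q\|^2<\eta n\big\},\\
E_1(\eta)&=\big\{y:\ \big|\|p\|^2-ns_{pp}\big|<\eta n,\ \ \big|\|q\|^2-ns_{qq}\big|<\eta n,\ \ \big|\langle p,q\rangle-ns_{pq}\big|<\eta n\big\}.
\end{align*}
Define $g=0$ on $E_0(\eta)$ and $g=\langle p,q\rangle-\frac n2s_{pq}$ on $E_1(\eta)$. We claim that, for a small $\eta$ independent of $n$, the pair $(g,\nabla g)$ satisfies condition \eqref{wells} of Theorem~\ref{ext} with the constant $M$.

Take two points in the same set. There $g$ is a polynomial of degree at most two, so the left side of \eqref{wells} vanishes. The right side is nonnegative, because the Hessian of that polynomial has norm at most $\varepsilon\le M$.

Now take $y\in E_1(\eta)$ and $y'\in E_0(\eta)$, and write $q'=y'_{m+1}$. The only nonzero rows of $\nabla g(y)$ are row $m$, equal to $\varepsilon q$, and row $m+1$, equal to $p$. Hence $\|\nabla g(y)\|^2=\|p\|^2+\varepsilon^2\|q\|^2$, and
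\[
g(y)-\tfrac12\langle\nabla g(y),y-y'\rangle=\tfrac12\big(\langle p,q\rangle-ns_{pq}\big)+\tfrac12\langle p,q'\rangle-\tfrac\varepsilon2\langle q,y_m-y_m'\rangle .
\]
We use the two inequalities
\[
\tfrac\varepsilon2|\langle q,y_m-y'_m\rangle|\le\tfrac M4\|y_m-y_m'\|^2+\tfrac{\varepsilon^2}{4M}\|q\|^2,\qquad \|y-y'\|^2\ge\|y_m-y'_m\|^2+(\|q\|-\|q'\|)^2 .
\]
They show that \eqref{wells} holds as soon as
\[
\tfrac12\big|\langle p,q\rangle-ns_{pq}\big|+\tfrac12\|p\|\|q'\|\ \le\ \tfrac M4\big(\|q\|-\|q'\|\big)^2-\tfrac1{4M}\big(\|p\|^2+2\varepsilon^2\|q\|^2\big).
\]
Divide by $n$ and let $\eta\to0$. Uniformly in $n$, $y$ and $y'$, the left side tends to $0$ and the right side tends to $\big((M^2-2\varepsilon^2)s_{qq}-s_{pp}\big)/(4M)$. This limit is positive by \eqref{room}, which proves the claim. We fix such an $\eta$.

Theorem~\ref{ext} extends $g$ to a function on $\R^{kn}$ with $M$-Lipschitz gradient. Let $\tilde g$ be its convolution with a smooth even probability density supported in the unit ball. Then $\tilde g$ is $C^\infty$ and $\|\nabla^2\tilde g\|\le M$.

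Put $D_j=E_j(\eta/2)$. For large $n$, the unit ball around any point of $D_j$ lies in $E_j(\eta)$, since the defining quantities vary by $\OO(\sqrt n)$ on that ball. As $\nabla g$ is linear on $E_j(\eta)$, we get $\nabla\tilde g=\nabla g$ on $D_j$. Define
\[
f(y)=\frac{\lb}2\|y\|^2+r\varepsilon\sum_{i=1}^{m-1}\langle y_i,y_{i+1}\rangle+r\,\tilde g(y).
\]
By \eqref{room}, $\|\nabla^2f-\lb I\|\le r(2\varepsilon+M)\le r$, so $f\in\FF$. Moreover,
\begin{equation}\label{agree}
\nabla f(y)=H^jy\qquad\text{for }y\in D_j .
\end{equation}
Since $0\in D_0$, the minimizer is $0$. We have $\|q\|^2<ns_{qq}/4$ on $D_0$ and $\|q\|^2>3ns_{qq}/4$ on $D_1$. These sets are therefore at distance at least $c\sqrt n$.

\smallskip\noindent
\emph{Step 3: trapping.} Fix $\rho>0$ so small that, in both systems, the stationary expectations of $p^2,q^2,pq$ are within $\eta/4$ of their values at $\rho=0$. Let the columns of $\hat S^j$ be $n$ independent stationary copies of system $j$. Then $\E\|\hat S^j(0)\|^2\le Kn$.

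Apply Lemma~\ref{conc} to the three quadratic forms. With probability at least $1-e^{-cn}$, we have $\hat Y^j(t)\in D_j$ for all $t\le e^{cn}$. Let $S^j$ solve \eqref{lm} for the objective $f$, with the same initial state and the same noise as $\hat S^j$. By \eqref{agree} and pathwise uniqueness, $S^j=\hat S^j$ up to time $e^{cn}$ on that event. Since $d=kn$ with $k$ fixed, the method is metastable.
\end{proof}

\subsection{The threshold for viscous and Hessian-driven damping}
\begin{corollary}\label{corsde}
Let $\gamma(t)$ and $\beta(t)$ be continuous and nonnegative, with finite limits $\gamma$ and $\beta$ such that $\gamma+\beta>0$. Put
\[
Q=(\gamma+\beta\mu)(\gamma+\beta L)-(\sqrt L-\sqrt\mu)^2 .
\]
\begin{enumerate}[label=(\roman*)]
\item If $Q>0$, then \eqref{sde} satisfies \eqref{sync}, with constants independent of $\mathbb H$, $f$ and $\sigma$.
\item If $Q<0$, then \eqref{sde} is metastable for every sufficiently large $t_0$, and for every $t_0$ if the dampings are constant.
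\end{enumerate}
\end{corollary}

\begin{remark}
The threshold falls inside the range of parameters used in the strongly convex case of \cite{MFAO}. For $\gamma=2\sqrt\mu$, we have $Q>0$ at $\beta=1/(2\sqrt\mu)$, whereas $Q<0$ for $\beta\le1/(4\sqrt\mu)$ and $\kappa\ge36$. For a vanishing viscosity such as $\alpha/t$, the critical geometric damping is $\beta=1/\sqrt\mu-1/\sqrt L$.

The noiseless system does not see the threshold. Along it, $f(x)+\frac12\|v\|^2$ decreases at a rate of at least $(\gamma(t)+\beta(t)\mu)\|v\|^2$, for either sign of $Q$.
\end{remark}

\begin{proof}
Assume first that the dampings are constant. Then $\chi_\lambda(z)=z^2+(\gamma+\beta\lambda)z+\lambda$, so \eqref{hs} holds. At $z=i\omega$,
\[
\operatorname{Re}\big(\chi_\mu\overline{\chi_L}\big)=(\mu-\omega^2)(L-\omega^2)+\omega^2(\gamma+\beta\mu)(\gamma+\beta L)=\big(\omega^2-\sqrt{\mu L}\big)^2+Q\omega^2 .
\]
Since $T$ vanishes at infinity, \eqref{test} shows that $\|T\|_\infty<1$ if $Q>0$, and $\|T\|_\infty>1$ if $Q<0$. Theorem~\ref{main} applies.

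In general, let $A,B,C$ be the limiting matrices. In case (i), the difference of two solutions satisfies the equation of Lemma~\ref{circle}, up to a linear term whose norm tends to $0$ uniformly over $f\in\FF$. Variation of constants and Gronwall's lemma give \eqref{sync} with rate $\nu/2$.

In case (ii), keep $f$, $D_j$, $\sigma_0$ and the initial laws built for the limiting dampings. With the time-dependent dampings, systems $0$ and $1$ remain centered Gaussian. Their covariances solve linear equations whose coefficients converge to those of an exponentially stable equation, and they start at its equilibrium. For large $t_0$, they therefore stay as close to that equilibrium as we wish, for all $t\ge t_0$. Step 3 then applies with $\eta/3$ in place of $\eta/4$.
\end{proof}

\subsection{No acceleration in law}
\begin{corollary}\label{cornag}
The method \eqref{nag} converges in law at a dimension-free rate if $\kappa<6+4\sqrt2$. It is metastable if $\kappa>6+4\sqrt2$.
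\end{corollary}
\begin{proof}
Here $\chi_\lambda(z)=z^2-(1-\lambda/L)\big((1+b)z-b\big)$. With $a=1-1/\sqrt\kappa$, this gives $\chi_L=z^2$ and $\chi_\mu=(z-a)^2$. The roots of $\chi_{\lb}$ are $a(1\pm i)/2$, so \eqref{hs} holds. On the unit circle, $\chi_\mu\overline{\chi_L}=(1-a\bar z)^2$, and the maximum of $|\arg(1-a\bar z)|$ is $\arcsin a$. By \eqref{test}, $\|T\|_\infty-1$ has the sign of $a-1/\sqrt2$. This is the sign of $\sqrt\kappa-(2+\sqrt2)$.
\end{proof}

\begin{corollary}\label{nogo}
Consider a discrete linear method satisfying \eqref{hs}. Run it without noise on $f(y)=\frac\mu2(y-1)^2$, $y\in\R$, from $S_0=0$. If $|Y_t-1|\le\frac12$ for some $t<(\kappa-1)/4$, then the method is metastable.
\end{corollary}

\begin{remark}
Gradient descent with stepsize $1/\lb$ has $\|T\|_\infty=\frac{\kappa-1}{\kappa+1}<1$, and halves this error in $\OO(\kappa)$ iterations. So it is optimal, up to a constant factor, among the linear methods that are not metastable. Any method that needs only $\OO(\sqrt\kappa)$ iterations, or even $o(\kappa)$, is metastable for large $\kappa$. Its memory $N$ may depend on $\kappa$.
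\end{remark}

\begin{proof}
By Theorem~\ref{main}, it suffices to rule out $\|T\|_\infty\le1$. In that case $|T|<1$ on $\{|z|>1\}$, by the maximum principle and $T(\infty)=0$. Since $A_\mu=A_{\lb}+rBC$, we have $rC(zI-A_\mu)^{-1}B=T/(1-T)$. Thus the function
\[
\frac{1+T(z)}{1-T(z)}=1+2r\sum_{l\ge0}CA_\mu^lB\,z^{-l-1}
\]
is analytic with positive real part on $\{|z|>1\}$. Lemma~\ref{cara}, in the variable $1/z$, gives $|CA_\mu^lB|\le1/r$ for all $l$. The noiseless recursion is $S_{t+1}=A_\mu S_t+\mu B$, so
\[
|Y_t|=\Big|\mu\sum_{l<t}CA_\mu^lB\Big|\le\frac{\mu t}r=\frac{2t}{\kappa-1}.
\]
For $t<(\kappa-1)/4$ this is less than $\frac12$, which contradicts the hypothesis.
\end{proof}

\begin{corollary}\label{hilbert}
Assume \eqref{hs} and $\|T\|_\infty>1$, and let $\mathbb H$ be infinite-dimensional. Let $\omega(t)$ be any positive function tending to $0$. There are $f\in\FF$, an injective Hilbert--Schmidt operator $\sigma$, and two solutions with square-integrable initial data such that
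\[
\WW_1\big(\Law Y^0(t),\Law Y^1(t)\big)\ge\omega(t)\qquad\text{for all large }t.
\]
\end{corollary}
\begin{proof}
Let $c$ be as in Definition~\ref{def}. Choose $t_l\uparrow+\infty$ such that $\omega\le c2^{-l-1}$ on $[t_l,+\infty[$. Then choose admissible dimensions $d_l$, large enough for \eqref{w1}, with $e^{cd_l}\ge t_{l+1}$. Take the example of dimension $d_l$, normalized by $f(0)=0$, and rescale it by $a=2^{-l}/\sqrt{d_l}$ as in Remark~\ref{rem}.

Form the Hilbert direct sum of these examples. The sum of the objectives lies in $\FF$. Block $l$ contributes $\OO(4^{-l})$ to $\|\sigma\|_{\rm HS}^2$ and to the initial second moments. For $t\in[t_l,t_{l+1}]$, projecting on block $l$ and using \eqref{w1} bounds the distance from below by $c2^{-l-1}\ge\omega(t)$.
\end{proof}

\section{Small damping and isotropic $\sigma$}\label{seciso}
One could hope that isotropic noise restores fast mixing, as it does when $\beta=0$. But a mode of curvature $\lambda$ feels the friction $\gamma+\beta\lambda$. When $\beta>0$, modes of different curvature therefore settle at different temperatures. We show that this is enough for metastability.

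We treat \eqref{sde}, which we label $h=0$, together with its discretization of step $h>0$:
\begin{equation}\label{disc}
V_{t+1}=(1-\gamma h)V_t-h\nabla f(X_t+\beta V_t)+\sqrt h\,\sigma G_t,\qquad X_{t+1}=X_t+hV_{t+1}.
\end{equation}

\subsection{Metastability at small damping}
\begin{theorem}\label{iso}
For every $\eta\in\,]0,1[$ there is $\varepsilon_0>0$ with the following property. Let $\gamma,\beta,h\ge0$ with $\gamma+\beta>0$, and let $\lambda,\sigma_1,\sigma_2>0$. Put
\[
g_1=\gamma+\beta\lambda,\qquad g_2=\gamma+4\beta\lambda,\qquad \theta=\frac{\sigma_2^2/g_2}{\sigma_1^2/g_1}.
\]
Assume that
\[
2\mu\le\lambda\le L/5,\qquad h\lambda\le g_2\le\varepsilon_0\sqrt\lambda,\qquad |\theta-1|\ge\eta,\qquad\theta\le1/\eta .
\]
Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The dynamic is metastable with noise $\sigma_0=\diag(\sigma_1,\sigma_2)$.
\item The two solutions can be chosen with different plateaus. There are numbers $\ell_0\ne\ell_1$ such that $f(Y^j(t))/d\to\ell_j$ in probability as $d\to\infty$, uniformly for $t-t_0\le e^{cd}$.
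\item Let $h=0$, and replace $\gamma$ by a continuous $\gamma(t)\ge0$ such that $\gamma(t)\to\gamma$ and $\int^{+\infty}(\gamma(t)-\gamma)^2dt<+\infty$. Then (i) holds for every sufficiently large $t_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{coriso}
There are absolute constants $\varepsilon_1,\kappa_0>0$ for which the following holds.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta>0$, $\max\{\beta\gamma,\beta^2\mu\}\le\varepsilon_1$ and $L\ge\max\{10\mu,5\gamma/\beta\}$. Then \eqref{sde} is metastable with isotropic noise. The case $\gamma=0$ extends to $\gamma(t)=\alpha/t$ for large $t_0$.
\item For $\kappa\ge\kappa_0$, the method \eqref{nag} is metastable with isotropic noise.
\item Let $\beta=0$, $\kappa\ge10$ and $\sigma_1\ne\sigma_2$. Then \eqref{sde} is metastable with noise $\diag(\sigma_1,\sigma_2)$ whenever $\gamma/\sqrt L$ is positive and small enough in terms of $\sigma_2/\sigma_1$.
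\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $\lambda=\max\{2\mu,\gamma/\beta\}$ and $\eta=\frac12$. Then $\gamma\le\beta\lambda$, so $\theta=g_1/g_2\le\frac25$ and $g_2/\sqrt\lambda\le5\beta\sqrt\lambda\le5\sqrt{2\varepsilon_1}$.

(ii) Up to a scalar factor in the noise, \eqref{nag} is \eqref{disc} with $h=L^{-1/2}$, $\gamma=(1-b)/h$ and $\beta=bh$. Then $\beta\gamma\le2/\sqrt\kappa$, $\beta^2\mu\le1/\kappa$ and $\gamma/\beta=2L/(\sqrt\kappa-1)$. So the conditions of (i) hold for large $\kappa$. Also $h\lambda\le4\beta\lambda\le g_2$ once $b\ge\frac14$.

(iii) Take $\lambda=L/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{iso}}
Rescale time by $\sqrt\lambda$ and space by a suitable constant. We may then assume that $\lambda=1$, $\sigma_1^2=2g_1$ and $\sigma_2^2=2g_2\theta$. Put $\varepsilon=g_2$ and $\Lambda=\diag(\lambda_1,\lambda_2)=\diag(1,4)$. We have
\[
\mu\le\tfrac12,\qquad L\ge5,\qquad \gamma,\beta,h\le\varepsilon\le\varepsilon_0,\qquad \varepsilon/4\le g_1\le\varepsilon .
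\]
Fix a smooth $\zeta:\R^2\to[0,1]$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. For $R\ge1$ and $\delta\in[0,1]$, define on $\R^2$
\begin{align*}
\Phi(x)&=\zeta(x/R)\,x_1^2x_2, & U_\delta(x)&=\tfrac12\langle\Lambda x,x\rangle+\delta\Phi(x),\\
\varphi_\infty(x)&=4x_1^2x_2^2-\tfrac13x_1^4, & \varphi(x)&=\zeta(x/R)\,\varphi_\infty(x).
\end{align*}
The next lemma says that an arbitrarily weak coupling changes the stationary law by a fixed amount, once the damping is small enough.

\begin{lemma}\label{sens}
There are $R$ and $\delta_0$, depending only on $\eta$, such that for each $\delta\in\,]0,\delta_0]$ there is $\varepsilon_0(\eta,\delta)>0$ with the following property. If $\varepsilon\le\varepsilon_0$, the dynamics on $\R^2$ with objectives $U_0$ and $U_\delta$ have invariant laws $\pi^0$ and $\pi^1$, with all moments finite, such that
\[
\big|\pi^0\big(\varphi(x+\beta v)\big)\big|\ge5\eta/6,\qquad\big|\pi^1\big(\varphi(x+\beta v)\big)\big|\le\eta/6 .
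\]
\end{lemma}

\begin{proof}
Write $w=(x,v)$ and $\varrho=\delta\sup\|\nabla^2\Phi\|$. We assume that $\varrho$ and $\varepsilon$ are below a small absolute constant. The constants in this proof may depend on $\eta$, but not on $R$, $\delta$ or $\varepsilon$. Let $\LL$ be the generator if $h=0$. If $h>0$, let $\LL F(w)=h^{-1}\E[F(w^+)-F(w)]$, where $w^+$ is the state after one step from $w$.

\smallskip\noindent
\emph{Step 1: uniform moments.} Without noise, one step reads $v^+=v+hu$ and $x^+=x+hv+h^2u$, where
\[
u=-\gamma v-\nabla U_\delta(x+\beta v)=-\nabla U_\delta(x)-\diag(g_1,g_2)v+\OO(\varrho\varepsilon\|v\|).
\]
Let $\mathcal D$ be the operator $\LL$ without noise. We have $\nabla U_\delta(x)=\Lambda x+\OO(\varrho\|x\|)$ and $\nabla^2U_\delta=\Lambda+\OO(\varrho)$. Taylor's formula gives, for $0\le h\le\varepsilon$,
\begin{align*}
\mathcal D\big(U_\delta+\tfrac12\|v\|^2\big)&=-\sum_jg_jv_j^2+\frac h2\sum_j\lambda_j(v_j^2-\lambda_jx_j^2)+\OO\big(\varepsilon(\varrho+\varepsilon)\|w\|^2\big),\\
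\mathcal D(x_jv_j)&=v_j^2-\lambda_jx_j^2+\OO\big((\varrho+\varepsilon)\|w\|^2\big).
\end{align*}
Consider the energy
\[
\EE(w)=U_\delta(x)+\tfrac12\|v\|^2+\tfrac12\sum_j(g_j-h\lambda_j)x_jv_j .
\]
It lies between two constant multiples of $\|w\|^2$, has a bounded Hessian, and satisfies
\[
\mathcal D\EE=-\tfrac12\sum_jg_j(v_j^2+\lambda_jx_j^2)+\OO\big(\varepsilon(\varrho+\varepsilon)\|w\|^2\big)\le-c\varepsilon\EE .
\]
The noise is centered Gaussian, with covariance $\OO(\varepsilon)$ per unit of time. By It\^o's formula, or by a second-order expansion when $h>0$, it contributes at most $K_l\varepsilon(1+\|w\|^{2l-2})$ to $\LL\EE^l$. Hence, for every integer $l\ge1$,
\begin{equation}\label{drift}
\LL\EE^l\le\varepsilon\,(K_l-c\,\EE^l).
\end{equation}
The Krylov--Bogoliubov construction, started from $0$, gives an invariant law $\pi$ with $\pi(\|w\|^{2l})\le K_l$ for all $l$. In particular $\pi(\LL F)=0$ for every polynomial $F$. We call this law $\pi^0$ for the objective $U_0$ and $\pi^1$ for $U_\delta$.

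\smallskip\noindent
\emph{Step 2: the uncoupled law.} Under $\pi^0$, the coordinates $x_1$ and $x_2$ are independent centered Gaussian variables. For $h>0$, each follows the autoregression
\[
X_{t+1}=(2-hg_j-h^2\lambda_j)X_t-(1-hg_j)X_{t-1}+h^{3/2}\sigma_jG_t .
\]
Its stationary variance is
\[
\pi^0(x_j^2)=\frac{\sigma_j^2}{2g_j\lambda_j}\cdot\frac{4-2hg_j}{4-2hg_j-h^2\lambda_j},
\]
and this formula also holds for $h=0$. The two variances are $1+\OO(\varepsilon)$ and $\theta/4+\OO(\varepsilon)$. Therefore
\begin{equation}\label{zero}
\pi^0(\varphi_\infty(x))=\theta-1+\OO(\varepsilon).
\end{equation}

\smallskip\noindent
\emph{Step 3: the coupled law.} Let $\LL_0=\langle v,\nabla_x\rangle-\langle\Lambda x,\nabla_v\rangle$. For each fixed polynomial $F$, Taylor's formula gives
\[
\LL F=\LL_0F-\delta\langle\nabla\Phi(x),\nabla_vF\rangle+\OO\big(\varepsilon(1+\|w\|^{\deg F})\big).
\]
Integrating against $\pi^1$, we get
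\begin{equation}\label{stat}
\pi^1(\LL_0F)=\delta\,\pi^1\big(\langle\nabla\Phi,\nabla_vF\rangle\big)+\OO(\varepsilon).
\end{equation}
Note that $\|\nabla\Phi(x)\|\le K\|x\|^2$, uniformly in $R$.

Set $z_1=x_1+iv_1$ and $z_2=x_2+iv_2/2$, so that $\LL_0z_1=-iz_1$ and $\LL_0z_2=-2iz_2$. The cubic polynomial
\[
P=\operatorname{Im}(z_1^2\bar z_2)=2x_1v_1x_2-\tfrac12(x_1^2-v_1^2)v_2
\]
thus satisfies $\LL_0P=0$. On $\{\|x\|\le R\}$, the function $\langle\nabla\Phi,\nabla_vP\rangle$ equals
\[
\Psi=4x_1^2x_2^2+2x_1v_1x_2v_2-\tfrac12x_1^4+\tfrac12x_1^2v_1^2 .
\]
Both functions are $\OO(\|w\|^4)$ everywhere. By \eqref{stat} with $F=P$ and the moment bounds,
\[
\pi^1(\Psi)=\OO(\varepsilon/\delta+1/R).
\]
Next, a direct computation gives
\[
\Psi-\varphi_\infty=\tfrac16\LL_0(x_1^3v_1)+\operatorname{Im}(z_1^2)\operatorname{Im}(z_2^2).
\]
The last product is a linear combination of $z_1^2z_2^2$, $z_1^2\bar z_2^2$ and their conjugates. These are eigenfunctions of $\LL_0$ with the nonzero eigenvalues $\pm6i$ and $\pm2i$. Hence $\Psi-\varphi_\infty=\LL_0F$ for a fixed quartic polynomial $F$, and \eqref{stat} yields $\pi^1(\Psi-\varphi_\infty)=\OO(\delta+\varepsilon)$. Altogether,
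\begin{equation}\label{one}
\pi^1(\varphi_\infty(x))=\OO(1/R+\delta+\varepsilon/\delta).
\end{equation}

By the moment bounds, replacing $\varphi_\infty(x)$ by $\varphi(x+\beta v)$ changes \eqref{zero} and \eqref{one} by $\OO(1/R+\varepsilon)$. We now choose $R$ large. We then choose $\delta_0$ small, which also makes $\varrho$ small. Finally we choose $\varepsilon_0$ small compared with $\delta$. Since $|\theta-1|\ge\eta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso}]
(i) Take $R$ from Lemma~\ref{sens}. Fix a smooth $\psi:\R\to[0,1]$ with $\psi(s)=1$ for $|s|\le\eta/3$ and $\psi(s)=0$ for $|s|\ge2\eta/3$. For $y\in\R^{2n}$, let $\bar\varphi(y)$ and $\bar\Phi(y)$ be the averages of $\varphi$ and $\Phi$ over the $n$ columns. For a sign $a\in\{-1,1\}$, set
\[
f(y)=\sum_{i=1}^nU_0(y^{(i)})+\delta n\,\psi\big(\bar\varphi(y)\big)\big(\bar\Phi(y)+a\big).
\]
The functions $\bar\varphi$ and $\bar\Phi$ are bounded. Their gradients have norm $\OO(n^{-1/2})$, and their Hessians, which are block diagonal, have norm $\OO(n^{-1})$. The Hessian of the second term of $f$ thus has norm at most $K\delta$, where $K$ depends only on $\eta$ and $R$.

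Fix $\delta\le\delta_0$ with $K\delta\le\frac12$, and take the corresponding $\varepsilon_0$. Then $\frac12I\preceq\nabla^2f\preceq5I$, so $f\in\FF$. Define
\[
D_0=\{|\bar\varphi|>2\eta/3\},\qquad D_1=\{|\bar\varphi|<\eta/3\}.
\]
The bound on $\nabla\bar\varphi$ shows that these sets are at distance at least $c\sqrt n$. Moreover,
\[
f(y)=\sum_iU_0(y^{(i)})\ \text{ on }D_0,\qquad f(y)=\sum_iU_\delta(y^{(i)})+a\delta n\ \text{ on }D_1 .
\]
Since $0\in D_1$, the minimizer is $0$.

Take $n$ independent stationary copies of the planar dynamic with invariant law $\pi^j$. By Lemmas~\ref{sens} and~\ref{conc}, their joint query point stays in $D_j$ for a time $e^{cn}$, with probability at least $1-e^{-cn}$. On this event the copies solve the dynamic for $f$. Pathwise uniqueness gives (i).

(ii) Put $2\ell_0=\pi^0(U_0(x+\beta v))$ and $2\ell_1=\pi^1(U_\delta(x+\beta v))+a\delta$. For at least one sign $a$ we have $|\ell_1-\ell_0|\ge\delta/2$. The claim follows from (i) and Chebyshev's inequality for the independent stationary copies.

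(iii) Keep $f$ and the initial laws. The drift of a planar copy changes by $-(\gamma(t)-\gamma)V$. This adds $\OO(|\gamma(t)-\gamma|\,\EE)$ to the right side of \eqref{drift} for $l=1$. For large $t_0$, the second moments therefore remain bounded.

By Girsanov's theorem, on any interval $[t_0,t]$, the relative entropy of the stationary path law with respect to the perturbed one is at most
\[
\tfrac12\,\pi^j\big(\|\sigma_0^{-1}v\|^2\big)\int_{t_0}^{+\infty}(\gamma(s)-\gamma)^2ds .
\]
This tends to $0$ as $t_0\to+\infty$. As $\varphi$ is bounded, Pinsker's inequality shows that, for large $t_0$, $\E\varphi(Y(t))$ stays within $\eta/12$ of its stationary value for all $t\ge t_0$. Lemma~\ref{conc} then applies as in (i).
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Deterministic results}
The first lemma is the circle criterion \cite{Za}. We include the proof to show that the constants do not depend on the dimension.

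\begin{lemma}\label{circle}
Assume \eqref{hs} and $\|T\|_\infty<1$. There are $K,\nu>0$, depending only on $A,B,C,\mu,L$, with the following property. Let $H(t)$ be a measurable family of operators on $\mathbb H$ with $\|H(t)-\lb I\|\le r$. Then every solution of $\dot\Delta=A\Delta-BH(t)C\Delta$, or of its discrete analogue, satisfies $\|\Delta(t)\|\le Ke^{-\nu(t-s)}\|\Delta(s)\|$ for $t\ge s$.
\end{lemma}
\begin{proof}
We may take $s=0$. Write $\dot\Delta=A_{\lb}\Delta-rBu$, where $\|u\|\le\|C\Delta\|$. Choose $\nu>0$ such that $A_{\lb}+\nu I$ is stable and $\vartheta=\sup_\omega|T(i\omega-\nu)|<1$. On every interval $[0,t]$, causality and Plancherel's identity give
\[
\|e^{\nu\cdot}u\|_{L^2}\le\|e^{\nu\cdot}C\Delta\|_{L^2}\le K\|\Delta(0)\|+\vartheta\|e^{\nu\cdot}u\|_{L^2}.
\]
Hence $\|e^{\nu\cdot}u\|_{L^2}\le K\|\Delta(0)\|/(1-\vartheta)$. Variation of constants and the Cauchy--Schwarz inequality conclude the proof. In discrete time, use sums and the circle $|z|=e^{-\nu}$.
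\end{proof}

\begin{theorem}[Wells \cite{We}; see also \cite{ALM}]\label{ext}
Let $E\subset\R^d$, $g:E\to\R$, $G:E\to\R^d$ and $M>0$. Assume that, for all $y,y'\in E$,
\begin{equation}\label{wells}
\Big|g(y)-g(y')-\tfrac12\langle G(y)+G(y'),y-y'\rangle\Big|\le\frac M4\|y-y'\|^2-\frac1{4M}\|G(y)-G(y')\|^2 .
\end{equation}
Then $g$ extends to a differentiable function on $\R^d$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.
\end{theorem}

\begin{lemma}[Carath\'eodory; see \cite{Du}]\label{cara}
If $1+\sum_{l\ge1}a_lz^l$ is analytic with positive real part on the unit disc, then $|a_l|\le2$ for all $l$.
\end{lemma}

\subsection{Stochastic results}
\begin{lemma}\label{conc}
Let $S$ solve, on a fixed space $\R^k$, either \eqref{lm} or \eqref{sde} with continuous convergent dampings. Assume that $\sup_t\E\|S(t)\|^2<+\infty$. Let $\varphi:\R^k\to\R$ be either bounded and Lipschitz, or a quadratic form. In the second case, assume that $S$ is a centered Gaussian process.

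Suppose that $|\E\varphi(Y(t))-\ell|\le\eta$ for all $t\ge t_0$, where $\eta\geq0$. Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of $Y$. For every $\eta'>\eta$ there is $c>0$ such that, for all large $n$,
\[
\PP\Big(\sup_{t_0\le t\le t_0+e^{cn}}\Big|\frac1n\sum_{i=1}^n\varphi(Y^{(i)}(t))-\ell\Big|\ge\eta'\Big)\le e^{-cn}.
\]
\end{lemma}
\begin{proof}
Put $Z=\varphi(Y)$ and $\iota=(\eta'-\eta)/4$. In continuous time, for $\tau\le1$, let
\[
\Omega_t=\sup_{0\le s\le\tau}|Z(t+s)-Z(t)|.
\]
The drift grows linearly and the second moments are bounded. Doob's inequality therefore gives $\E\sup_{s\le\tau}\|S(t+s)-S(t)\|^2\le K\tau$, uniformly in $t$. The matrix that maps $S$ to $Y$ is bounded and uniformly continuous in time. We can thus fix $\tau$ with $\sup_t\E\Omega_t\le\iota$. In discrete time, take $\tau=1$ and $\Omega_t=0$.

The variables $Z(t)$ and $\Omega_t$ have an exponential moment that is bounded uniformly in $t$. This is clear when $\varphi$ is bounded. In the Gaussian case it follows from the Borell--TIS inequality for $\sup_{s\le\tau}\|Y(t+s)\|$.

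By Bernstein's inequality there is $c_1>0$ such that, for each $t$, the following holds with probability at least $1-3e^{-c_1n}$. The empirical mean of $Z(t)$ is within $\iota$ of $\E Z(t)$, and the empirical mean of $\Omega_t$ is at most $2\iota$. On this event, the empirical mean of $Z$ stays within $\eta+3\iota<\eta'$ of $\ell$ throughout $[t,t+\tau[$. Take $c=c_1/3$ and apply a union bound over the at most $1+e^{cn}/\tau$ relevant points of the grid $t_0+\tau\mathbb N$.
\end{proof}

\end{document}
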